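# Factor Group-Sparse Regularization Cannot Match Rank Minimization in Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves a lower bound on the number of entries that factor group-sparse regularizers (FGSRs) need to complete a low-rank matrix. These regularizers equal Schatten-$p$ norms with arbitrarily small $p$, so one may hope that some FGSR needs asymptotically no more entries than rank minimization. We show that none does. Consider a random $n\times n$ matrix of rank $r$, where $\log n\ll r\le n/4$. We prove that rank minimization recovers it from $(1+o(1))\,r(2n-r)$ random entries. For every $p>0$, Schatten-$p$ minimization still fails with a constant relative error when given $(1+\varepsilon_p)\,r(2n-r)$ entries, where $\varepsilon_p$ is of order $(p/10)^{2/p}$. A similar gap holds for every continuous, concave, strictly increasing spectral penalty. The failure concerns global minimizers, so a better optimization method cannot remove it.

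## 1 Introduction

Low-rank matrix completion (LRMC) is used to fill in missing ratings, pixels and measurements [2]. Observations are often expensive, and the main reason to accept a nonconvex regularizer is that it needs fewer of them. We ask how far this saving can go.

**LRMC.** Let $M\in\mathbb R^{n\times n}$ have rank $r$, and let $\mathcal P_\Omega$ set the entries outside an observed set $\Omega$ to zero. We estimate $M$ by solving

$$\text{minimize } R(X)\quad\text{subject to}\quad \mathcal P_\Omega X=\mathcal P_\Omega M, \tag{1}$$

where $R$ is the rank or a surrogate for it. A feasible $X$ is called a *completion*. Rank-$r$ matrices have

$$N=r(2n-r)$$

degrees of freedom, so fewer than $N$ entries cannot determine a generic $M$. We call $N$ the *counting limit*.

**Nuclear and Schatten-$p$ norms.** The nuclear norm recovers $\mu$-incoherent matrices from $O(\mu rn\log n)$ entries [3, 4], which matches the worst-case lower bound [5]. Sharp constants are known for Gaussian measurements. In that model the nuclear norm needs about $3N$ measurements when $r\ll n$ [6, 7], while rank minimization needs only $N+1$ [8].

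For $\|X\|_{S_p}^p=\sum_i\sigma_i(X)^p$ with $p<1$, the literature gives null space and restricted isometry conditions [9, 10] and generalization bounds [1, 11]. In experiments, nonconvex methods succeed very near the counting limit [12]. Lower bounds are harder to obtain. The converse in [7] uses convexity, and Gaussian comparison for nonconvex penalties gives sufficient conditions [13]. We know of no earlier lower bound above $(1+o(1))N$ for completing random matrices of rank $r\gg\log n$ with any $p<1$.

**Factor regularizations.** Fan, Ding, Chen and Udell [1] write $X=\sum_{j\le d}a_jb_j^T$ and penalize powers of the norms $\|a_j\|$ and $\|b_j\|$. When the width $d$ is at least $\operatorname{rank}(X)$, the smallest penalty is a multiple of $\|X\|_{S_p}^p$. Their FGSRs cover $p=2/3$, $p=1/2$, and a sequence of exponents tending to zero. They report that the benefit of decreasing $p$ soon levels off. They leave open the sample complexity of FGSR, and whether their algorithms always find a global optimum.

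**Our methods and contributions.** We construct a completion whose penalty is smaller than that of $M$.

- We show that every FGSR misses the counting limit by a constant factor. So does every continuous, concave, strictly increasing spectral penalty (Theorem 1).
- We show that rank minimization attains the counting limit in the same range of ranks (Theorem 2). The gap is therefore caused by the regularizer.
- Inside the gap, $M$ is a strict local minimizer of the Schatten-$p$ norm, and every global minimizer has the wrong rank (Corollary 3).

The construction uses orthogonal approximate message passing [14], which has been applied to low-rank recovery in [15]. State evolution with matrix nonlinearities is known for Gaussian measurements [16]. We prove the version needed for sampled entries by tree counting, in the spirit of [17, 18].

**Notation.** Each entry belongs to $\Omega$ independently with probability $\rho$, independently of $M$. Throughout,

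$$n\to\infty,\qquad r/\log n\to\infty,\qquad r\le n/4 .$$

An event holds *with high probability* (w.h.p.) if its probability tends to one. Proofs are in the supplement.

## 2 FGSRs miss the counting limit for every $p>0$

Let $f:[0,\infty)\to[0,\infty)$ be continuous, concave and strictly increasing, with $f(0)=0$. Write $f'$ for its right derivative, and set $R_f(X)=\sum_i f(\sigma_i(X))$.

Let $M=U\Sigma V^T$, where $U,V\in\mathbb R^{n\times r}$ are independent, uniformly random matrices with orthonormal columns. The singular values $\sigma_1,\dots,\sigma_r$ are arbitrary numbers in a fixed interval $[1,\kappa]$. Put

$$\bar r=\sum_{k\le r}\sigma_k^{-2}\ \ge\ r/\kappa^2 .$$

**Theorem 1.** *Fix $t>0$ such that $10f(t)\le xf'(x)$ for all $x\in[1,\kappa]$. Suppose*

$$\rho n^2\le N+t^2n\bar r .$$

*Then w.h.p. there is a completion $X$ of rank at most $6r$ with*

$$R_f(X)\le R_f(M)-\tfrac12t^2f(t)\,\bar r .$$

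*Moreover, every $\hat X$ with $R_f(\hat X)\le R_f(X)$ satisfies $\|\hat X-M\|_F\ge c\|M\|_F$, where $c>0$ depends only on $f,t,\kappa$.*

A suitable $t$ always exists. For $f(x)=x^p$ we may take $t=(p/10)^{1/p}$. Thus, when the singular values are equal, Schatten-$p$ minimization fails up to

$$\rho n^2=r(2n-r)+(p/10)^{2/p}\,nr .$$

The theorem also covers the following cases.

- **Factored problems.** By [1, Theorems 1 and 2], it applies to every FGSR of width $d\ge\min(6r,n)$.
- **Penalized problems.** For any $\lambda>0$, a minimizer $\hat X$ of $\frac12\|\mathcal P_\Omega(\hat X-M)\|_F^2+\lambda R_f(\hat X)$ has $R_f(\hat X)\le R_f(X)$. No choice of $\lambda$ avoids the error.
- **The log-det penalty.** For $f(x)=\log(1+x/\delta)$ with $\delta\le1$, we may take $t=\delta/20$.

The idea is to shrink each singular value by an amount of order $t^2$. The saving pays for about $t^2r$ new rank-one terms of size $t$, because $f(t)$ is small. Each new term supplies about $n$ free parameters. The main work is to use these parameters to satisfy the nonlinear constraints.

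## 3 Exact rank minimization attains the counting limit

Theorem 1 would say little about FGSR if the observations did not determine $M$. The next theorem shows that they do. Let $T=\{UZ_1^T+Z_2V^T\}$ be the tangent space at $M$ to the rank-$r$ matrices.

**Theorem 2.** *Fix $\varepsilon>0$ and suppose $\rho n^2\ge(1+\varepsilon)N$. Then w.h.p. $\Omega$ has the following property. For almost every $M$ of rank $r$, the map $\mathcal P_\Omega$ is injective on $T$, and $M$ is the only completion of rank at most $r$.*

Pimentel-Alarcón, Boston and Nowak [19] obtain uniqueness from $O(\max(r,\log n))$ entries per column for sufficiently wide matrices. Peled and Peleg [20] prove a counting threshold for the related problem of Euclidean rigidity of sparse random graphs. Our proof borrows three ideas from rigidity theory: the closure argument of [21], vertex deletion [22], and Connelly's comparison of tangent spaces [23].

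## 4 Application to matrices with Gaussian factors

Both theorems apply to the usual synthetic model, in which $M$ is the product of an $n\times r$ and an $r\times n$ matrix with independent standard Gaussian entries.

**Corollary 3.** *Fix $0<p<1$ and $0<\varepsilon\le\varepsilon_p:=(p/10)^{2/p}/200$. Let $M$ have Gaussian factors and let $\rho n^2=(1+\varepsilon)N$. Then w.h.p.:*

1. *$M$ is the unique completion of minimum rank.*
2. *$M$ is a strict local minimizer of (1) with $R=\|\cdot\|_{S_p}^p$.*
3. *Every global minimizer of that problem has rank greater than $r$ and relative Frobenius error at least $c(p)>0$.*

In this range, an algorithm that recovers $M$ has necessarily missed the global optimum. The corollary also limits the choice of exponent. For global minimization to succeed with $(1+\varepsilon)N$ entries as $\varepsilon\to0$, one needs

$$p\le(2+o(1))\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)} .$$

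## 5 Conclusion

This paper showed that every FGSR needs a constant factor more entries than rank minimization, at ranks from just above $\log n$ to $n/4$. The gap we prove is small: for $p=2/3$ and equal singular values, it is about $3\times10^{-4}\,nr$ entries. It is therefore compatible with the similar performance of different exponents in [1]. We have not optimized the constants, and we do not prove a matching upper bound for Schatten-$p$ completion. The exact size of the gap remains open.

---

# Supplement

We use two standard results.

- **Rotfel'd's inequality** [24]. For $f$ as in Section 2, $R_f(X+X')\le R_f(X)+R_f(X')$.
- **Gaussian singular values** [25]. For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt a-\sqrt b-s,\ \sqrt a+\sqrt b+s]$ with probability at least $1-2e^{-s^2/2}$.

## A State evolution for sampled entries

In this section $m\to\infty$, $\gamma=m/n\le1/2$, and $0<\rho\le\min(C\gamma,1/2)$. Constants $C$ do not depend on $n$. Write $\circ$ for the entrywise product, and put

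$$\omega_{ij}=\mathbf 1_{(i,j)\in\Omega},\qquad \xi_{ij}=\frac{\omega_{ij}-\rho}{1-\rho}.$$

Thus $\xi_{ij}$ has mean zero and variance $\rho/(1-\rho)$, and it equals $1$ on $\Omega$.

### A.1 Walk matrices

Take $n$ row vertices, $n$ column vertices and $m$ *latent* vertices. Rows and columns are called *outer*. For each outer $a$ and latent $k$, let $g_{ak}=g_{ka}\sim\mathcal N(0,1/m)$, independently of each other and of $\Omega$. Let $G$ and $G'$ be the $n\times m$ matrices $(\sqrt\gamma\,g_{ak})$, with $a$ ranging over rows and columns respectively.

A *walk* $x=(x_0,\dots,x_\ell)$ alternates between outer and latent vertices.

- Its *shape* lists the kinds of its vertices.
- Its *pattern* also records which positions hold the same vertex.
- Its *data* are the labels of its latent vertices and the indicators $\omega_{ij}$ between its rows and columns.

A *weight* $\phi$ is a function of the pattern and the data that vanishes on walks longer than a constant. It may depend on $n$. It defines the *walk matrix*

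$$W_{ab}=\sum_{x:\,x_0=a,\ x_\ell=b}\phi(x)\prod_{s=1}^{\ell}g_{x_{s-1}x_s}.$$

We regard the weight as part of $W$. Sums, transposes and products of walk matrices are walk matrices. So are $G$, $G'$, the identity, and deterministic diagonal $m\times m$ matrices.

View $\Omega$ as a graph on the outer vertices of $x$. Let $c(x)$ count its components, and let $c_0(x)$ count those containing no endpoint of $x$. Two size conditions let us treat the case $\gamma\to0$.

- $W$ is *tame* if $|\phi|\le C\gamma^{c-e/2}$, where $e\in\{0,1,2\}$ is the number of its two indices that are outer.
- A row-by-column matrix $W$ is *rooted* if $|\phi|\le C\gamma^{c_0}$.

We record three facts.

**(F1)** The matrices $G$, $G'$, the identity and bounded diagonal $m\times m$ matrices are tame. Products of tame matrices are tame. Indeed, joining two walks at a latent vertex gives $c\le c'+c''$ and $e=e'+e''$. Joining them at an outer vertex gives $c\le c'+c''-1$ and $e=e'+e''-2$.

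**(F2)** A tame row-by-column matrix is rooted, since $c_0\le c-1$. If $W'$ is tame row-by-latent and $W''$ is tame latent-by-column, then $\gamma^{-1}W'W''$ is rooted, since $c_0\le c'+c''-2$.

If $W$ is rooted, then $\omega\circ W$ and $\xi\circ W$ are tame. Indeed, either the endpoints $i,j$ lie in one component and $c_0=c-1$, or else $c_0=c-2$, $\omega_{ij}=0$ and $|\xi_{ij}|\le C\gamma$.

**(F3)** If $b$ counts the observed pairs among a bounded number of pairs, then $\mathbb E\gamma^{-b}\le C$, because $\rho\le C\gamma$.

### A.2 Traces

For a fixed pattern, let $\mathsf E$ average over its data, using independent Bernoulli$(\rho)$ indicators and independent uniform latent labels. A closed pattern is a *tree pattern* if its steps form a tree with every edge traversed exactly twice. If both indices of $W$ are of the same kind, define

$$\tau(W)=\sum_{\text{tree patterns}}\gamma^{-o}\,\mathsf E\phi ,$$

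where $o$ is the number of outer vertices of the pattern.

**Lemma 4.** *Suppose $|\phi|\le C\gamma^{c}$ on closed walks. Then $m^{-1}\operatorname{tr}W-\tau(W)\to0$ in $L^2$. In particular, this holds for a tame $m\times m$ matrix, and for $\gamma$ times a tame row-by-row matrix.*

*Proof.* Each observed pair lowers the number of components by at most one. So (F3) gives $\mathbb E|\phi|\le C\gamma^o$ for any latent labels.

Consider a closed pattern with $\ell$ steps and $\nu$ vertices. It contributes to $\mathbb E\,m^{-1}\operatorname{tr}W$ only if each edge is traversed at least twice. Its contribution is then at most

$$Cm^{-1}\,n^{o}m^{\nu-o}\,\gamma^o\,m^{-\ell/2}=Cm^{\nu-1-\ell/2}.$$

Connectedness gives $\nu\le\ell/2+1$, with equality exactly for tree patterns. A tree pattern contributes $\gamma^{-o}\mathsf E\phi+O(1/m)$.

For the variance, vertex-disjoint walks give independent terms. Now take two walks of total length $\ell$ that share a vertex. Their covariance vanishes unless each edge of their union is traversed at least twice, so the union has $\nu\le\ell/2+1$ vertices. If $o$ of these are outer, both $\mathbb E|\phi\phi'|$ and $\mathbb E|\phi|\,\mathbb E|\phi'|$ are at most $C\gamma^o$. Such pairs contribute $O(m^{\nu-2-\ell/2})=O(1/m)$. ∎

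For row-by-column walk matrices, put

$$\langle W,W'\rangle=\gamma\,\tau(WW'^T).$$

For tame matrices, Lemma 4 says that this approximates $n^{-1}\operatorname{tr}(WW'^T)$.

Call a row-by-column matrix *reduced* if its weight is supported on self-avoiding walks. Two paths in a tree with the same endpoints coincide. Hence, for reduced matrices,

$$\langle W,W'\rangle=\sum_{\text{shapes }\pi}\gamma^{1-o(\pi)}\,\mathsf E[\phi_\pi\phi'_\pi], \tag{2}$$

which is a positive definite inner product.

**Lemma 5.** *There is a linear map $W\mapsto\widehat W$ from row-by-column walk matrices to reduced ones with $\langle W,W'\rangle=\langle\widehat W,\widehat W'\rangle$. It fixes reduced matrices, commutes with $W\mapsto\omega\circ W$, and preserves rootedness.*

*Proof.* Call a pattern *folded* if its steps form a tree, the path between its endpoints is traversed once, and every other edge is traversed twice. Call that path the *spine*. Define

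$$\widehat\phi_\pi=\sum_{\text{folded patterns with spine of shape }\pi}\gamma^{-h}\,\mathsf E[\phi\mid\text{data of the spine}],$$

where $h$ counts the outer vertices off the spine.

A tree pattern for $WW'^T$ consists of two walks with the same endpoints. Each crosses every spine edge an odd number of times and every other edge an even number of times. So both are folded, and they share no edge off the spine. They share no vertex off the spine either, since they would then share the edge leading from it toward the spine. Conversely, any two folded patterns with the same spine shape glue to a tree pattern.

Given the data of the spine, the two weights are independent. This proves $\langle W,W'\rangle=\langle\widehat W,\widehat W'\rangle$.

For rootedness, note that $c_0(x)\ge c_0(\text{spine})+h-b$, where $b$ counts the observed pairs with a vertex off the spine. Now apply (F3). The remaining claims are immediate from the definition. ∎

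Call a reduced matrix *blind* if its weight does not depend on the indicator $\omega_{ij}$ of its two endpoints. Call it *centered* if it equals $\xi\circ W$ for a blind $W$. By (2), every reduced matrix is the orthogonal sum of a blind part and a centered part.

The next lemma says that centered matrices behave like Gaussian noise. By the *large-size limit* we mean the limit in which $n$ and $m$ are multiplied by a common integer tending to infinity, with the entries of diagonal matrices repeated.

**Lemma 6.** *Let $Y_1,\dots,Y_s$ be centered. Let $W$ be a polynomial in these matrices, $G$, $G'$, diagonal $m\times m$ matrices and their transposes, with both indices of the same kind. Replace the $Y_a$ by jointly Gaussian matrices, independent of $G,G'$, whose entries have mean zero, are independent across positions, and have covariances $\langle Y_a,Y_b\rangle/n$. Then $\tau(W)$ equals the large-size limit of $\mathbb E\,m^{-1}\operatorname{tr}W$ in this Gaussian model.*

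*Proof.* Fix a monomial and a tree pattern with $\mathsf E\phi\ne0$. Each occurrence of a $Y_a$ gives a self-avoiding segment of the walk, joining a row $i$ and a column $j$. Its weight has mean zero in $\omega_{ij}$. So another segment visits both $i$ and $j$, and therefore contains the whole path between them.

This containment cannot be strict. Otherwise the longer segment would lie in a third one, and some edge would be traversed three times. Hence the segments form pairs, and the two members of a pair traverse the same path in opposite directions.

The walk can reach an interior vertex of such a path only along that path, and it leaves along the path at the next step. So no other part of the walk visits that vertex. Different pairs share at most one endpoint. Their weights are therefore independent of each other and of the diagonal factors.

By (2), summing over the shape of a pair coming from $Y_a$ and $Y_b$ gives

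$$\sum_\pi\gamma^{-(o(\pi)-2)}\,\mathsf E[\phi_\pi\phi'_\pi]=m\cdot\frac{\langle Y_a,Y_b\rangle}{n}.$$

This is the factor contributed by one doubly traversed Gaussian edge with the stated covariance. Contracting each paired path to an edge thus turns $\tau(W)$ into the sum over tree patterns of the Gaussian model. By the counting in Lemma 4, that sum is the large-size limit. ∎

### A.3 Solving the constraints

Let $H,P,Q,Z$ be polynomials in $G$, $G'$, their transposes and bounded diagonal $m\times m$ matrices. Assume that they have bounded degrees and coefficients and no constant terms, and that $P,Q$ are symmetric. For a row-by-column matrix $Y$, define the row-by-column matrices

$$\mathcal L(Y)=YQ+PY(I-Q),\qquad F(Y)=H+\mathcal L(Y)+YZY(I-Q).$$

Let $\alpha,\beta_0,\beta_1,\beta_2$ be the large-size limits of

$$n^{-2}\operatorname{tr}\mathcal L,\qquad n^{-1}\|H\|_F^2,\qquad n^{-2}\operatorname{tr}\mathcal L^2,\qquad n^{-2}\|Z\|_F^2\|I-Q\|_F^2 ,$$

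where $\mathcal L$ is viewed as an operator on $\mathbb R^{n\times n}$. Note that $\beta_1\ge\alpha^2$.

Let $Y,Y'$ be centered, with $z=\langle Y,Y'\rangle$. Lemma 6 and Wick's formula give

$$\langle F(Y),Y'\rangle=\alpha z,\qquad \langle F(Y),F(Y')\rangle=\beta_0+\beta_1z+\beta_2z^2. \tag{3}$$

Here terms of odd Gaussian degree vanish. Pairing the two copies of $Y$ within $YZY$ gives $O(1/n)Z^T$, which vanishes in the limit, as does the crossing pairing.

**Proposition 7.** *Suppose $\alpha\ge\gamma/C$, and that for a constant $v>0$,*

$$\rho\,(\beta_0/v+\beta_1+\beta_2v)\le\alpha^2. \tag{4}$$

*Then for every fixed $\eta>0$ there is a tame centered $Y$ with $\langle Y,Y\rangle\le v$ and*

$$\|\mathcal P_\Omega F(Y)\|_F^2\le(\eta+o(1))\,n\alpha^2,$$

*where the $o(1)$ term tends to zero in $L^2$.*

*Proof.* Start from $Y_0=0$. Given a tame centered $Y_j$, put

$$E_j=F(Y_j)-\alpha Y_j,\qquad Y_{j+1}=-\alpha^{-1}\,\xi\circ\widehat E_j .$$

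By (3), $\widehat E_j$ is orthogonal to every centered matrix. It is therefore blind, and $Y_{j+1}$ is centered. Every monomial of $F$ passes through a latent index, so $\alpha^{-1}E_j$ is rooted by (F1) and (F2). Lemma 5 and (F2) then show that $Y_{j+1}$ is tame.

By (2) and (3), $\langle Y_{j+1},Y_{k+1}\rangle=\psi(\langle Y_j,Y_k\rangle)$, where

$$\psi(z)=\frac{\rho}{(1-\rho)\alpha^2}\Big(\beta_0+(\beta_1-\alpha^2)z+\beta_2z^2\Big).$$

Hence $\langle Y_j,Y_k\rangle=v_{\min(j,k)}$, where $v_0=0$ and $v_{j+1}=\psi(v_j)$.

The function $\psi$ is nonnegative and nondecreasing on $[0,\infty)$, and (4) says that $\psi(v)\le v$. So the $v_j$ are nondecreasing and at most $v$. Some $j\le v/\eta$ therefore has $v_{j+1}-v_j\le\eta$.

Since $\xi=1$ on $\Omega$,

$$\alpha^{-1}\,\omega\circ\widehat{F(Y_j)}=\omega\circ(Y_j-Y_{j+1}).$$

By (2), the right side has squared norm at most $v_{j+1}-v_j\le\eta$. The matrix $\alpha^{-1}\omega\circ F(Y_j)$ is tame by (F2), so Lemmas 4 and 5 give the claim for $Y=Y_j$. ∎

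## B Proof of Theorem 1

Adding observations only shrinks the set of completions. We may therefore assume $\rho n^2=N+vn\bar r$, where $v=t^2$. Since $10f(t)\le f'(1)\le f(1)$, concavity gives $t\le1/10$. Put

$$K=\lceil9v\bar r\rceil,\qquad m=r+K\le1.1r,\qquad s_k=\sigma_k-\frac{2v}{\sigma_k}\ge0.98\,\sigma_k .$$

Let $\eta>0$ be a small constant, chosen last. Constants in $O(\eta)$ depend only on $f,t,\kappa$.

**Step 1: the factors.** Realize $U$ and $V$ as the first $r$ columns of $G(G^TG)^{-1/2}$ and $G'(G'^TG')^{-1/2}$. With probability $1-e^{-cn}$, the spectra of $G^TG$ and $G'^TG'$ lie in $[1/20,3]$. Choose a polynomial $q$ with $|\sqrt x\,q(x)-1|\le\eta$ on this interval.

Let $\tilde u_k$ and $\tilde v_k$ be the columns of $Gq(G^TG)$ and $G'q(G'^TG')$. These two matrices are within $\eta$ of the orthonormal ones in operator norm. Put $\tilde M=\sum_{k\le r}\sigma_k\tilde u_k\tilde v_k^T$. Then $M-\tilde M$ has rank at most $m$ and operator norm $O(\eta)$.

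Define $F$ as in Section A.3, using

$$H=\sum_{k\le r}(s_k-\sigma_k)\tilde u_k\tilde v_k^T,\qquad Z=\sum_{k\le r}s_k^{-1}\tilde v_k\tilde u_k^T,$$

$$P=\sum_{k\le m}\tilde u_k\tilde u_k^T,\qquad Q=\sum_{k\le r}\tilde v_k\tilde v_k^T .$$

Expanding shows that $\tilde M+F(Y)=\sum_{k\le m}a_kb_k^T$, where

$$
\begin{aligned}
a_k&=s_k\tilde u_k+Y\tilde v_k, & b_k&=\tilde v_k+s_k^{-1}(I-Q)Y^T\tilde u_k &&(k\le r),\\
a_k&=\tilde u_k, & b_k&=(I-Q)Y^T\tilde u_k &&(r<k\le m).
\end{aligned}
$$

**Step 2: approximate feasibility.** With exactly orthonormal columns, $\mathcal L$ would be an orthogonal projection of rank $nr+m(n-r)=N+K(n-r)$. The actual $\mathcal L$ differs from this projection by an operator of norm $O(\eta)$ and rank $O(nr)$. Hence, up to errors $O(\eta nr)$,

$$n^2\alpha=n^2\beta_1=N+K(n-r),\qquad n^2\beta_0/v=4vn\bar r,\qquad n^2\beta_2v\le1.05\,vn\bar r .$$

Use $\alpha^2/z\ge2\alpha-z$ and $K(n-r)\ge6.75\,vn\bar r$ to get

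$$\frac{n^2\alpha^2}{\beta_0/v+\beta_1+\beta_2v}\ \ge\ N+1.7\,vn\bar r-O(\eta nr)\ \ge\ \rho n^2$$

for small $\eta$. So (4) holds. Let $Y$ be given by Proposition 7. Since $\alpha\le3r/n$, w.h.p.

$$\|\mathcal P_\Omega F(Y)\|_F^2=O(\eta r^2/n). \tag{5}$$

**Step 3: the penalty.** In the Gaussian model of Lemma 6, the entries of $Y$ have variance at most $v/n$. Up to errors $O(\eta)$, this gives

$$\mathbb E\|a_k\|^2\le s_k^2+v,\quad \mathbb E\|b_k\|^2\le1+\frac v{s_k^2}\quad(k\le r),\qquad\quad \mathbb E\|b_k\|^2\le v\quad(k>r).$$

A sum of these squared norms with bounded nonnegative coefficients is the trace of a tame $m\times m$ matrix. By Lemmas 4 and 6, such a sum obeys the corresponding bound w.h.p. for the actual $Y$, up to $O(\eta r)$.

For $k\le r$, concavity gives

$$f(\|a_k\|\|b_k\|)\le f(\sigma_k)+f'(\sigma_k)\Big(\frac{\|a_k\|^2}{2s_k}+\frac{s_k\|b_k\|^2}{2}-\sigma_k\Big).$$

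We also have $s_k+v/s_k-\sigma_k\le-0.97\,v/\sigma_k$ and $f'(\sigma_k)/\sigma_k\ge10f(t)/\sigma_k^2$. Summing over $k$,

$$\sum_{k\le r}f(\|a_k\|\|b_k\|)\le R_f(M)-9.7\,vf(t)\bar r+O(\eta r). \tag{6}$$

For the other $K$ terms, Jensen's inequality gives

$$\sum_{k>r}f(\|a_k\|\|b_k\|)\le(9v\bar r+1)\,f\big(t+O(\eta)\big). \tag{7}$$

**Step 4: exact feasibility.** Let $\Omega_i$ be the set of columns observed in row $i$. Since $\rho n\le2.01r$ and $r\gg\log n$, w.h.p. $|\Omega_i|\le2.1r$ for all $i$.

Take a new $n\times3r$ standard Gaussian matrix $\Gamma$. W.h.p. $\|\Gamma\|\le2\sqrt n$, and for every $i$ the submatrix with rows $\Omega_i$ has smallest singular value at least $0.2\sqrt r$. Interpolate the observed entries of each row of $F(Y)$ by a vector $\Gamma z$, with $z$ of least norm. This gives a matrix $D$ of rank at most $3r$ with $\mathcal P_\Omega D=\mathcal P_\Omega F(Y)$. By (5),

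$$\|D\|_F^2\le100\,\frac nr\,\|\mathcal P_\Omega F(Y)\|_F^2=O(\eta r).$$

Now set

$$X=M+F(Y)-D=\sum_{k\le m}a_kb_k^T+(M-\tilde M)-D .$$

This is a completion of rank at most $2m+3r\le6r$. We have $R_f(M-\tilde M)\le mf(O(\eta))$, and Jensen's inequality gives $R_f(D)\le3rf(O(\sqrt\eta))$. Rotfel'd's inequality with (6) and (7) yields, for large $n$,

$$R_f(X)\le R_f(M)-0.7\,vf(t)\bar r+\delta(\eta)\,r,$$

where $\delta(\eta)\to0$ as $\eta\to0$ because $f$ is continuous. Since $\bar r\ge r/\kappa^2$, a small enough $\eta$ proves the first claim.

**Step 5: the error.** Suppose $R_f(\hat X)\le R_f(X)$. Subadditivity of $f$, Jensen's inequality and Mirsky's inequality give

$$\frac{vf(t)\,r}{2\kappa^2}\le\sum_{k\le r}f\big(|\sigma_k(M)-\sigma_k(\hat X)|\big)\le r\,f\Big(\frac{\|M-\hat X\|_F}{\sqrt r}\Big).$$

Since $\|M\|_F\le\kappa\sqrt r$, the second claim follows. ∎

## C Proof of Theorem 2

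By monotonicity, assume $\rho n^2=(1+\varepsilon)N$ with $\varepsilon\le1/2$. W.h.p. every row and column has at least $1.7r$ observations. In Steps 1–3, $U$ and $V$ are uniformly random, so almost surely any $r$ rows of either are linearly independent.

**Step 1: $N$ entries leave a kernel of dimension $o(N)$.** For this step only, sample at rate $(1-\varepsilon')N/n^2$ for a fixed $\varepsilon'\in(0,1)$. Take $m=2r$, and split $G=[G_0,G_1]$ and $G'=[G_0',G_1']$ into halves. Let $U$ and $V$ span the column spaces of $G_0$ and $G'_0$. With $q$ as in Section B, put

$$H=G_1G_1'^T,\quad P=G_0\,q(G_0^TG_0)^2G_0^T,\quad Q=G_0'\,q(G_0'^TG_0')^2G_0'^T,\quad Z=0 .$$

Both $\alpha$ and $\beta_1$ equal $(1+O(\eta))N/n^2$, while $\beta_0=r/n$ and $\beta_2=0$. So (4) holds for small $\eta$ and a large constant $v$. Let $Y$ be given by Proposition 7.

We have $F(Y)-H\in T$. The matrix $H$ is independent of $(T,\Omega)$, and its entries are uncorrelated with mean zero and variance $r/n^2$. Therefore

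$$\frac r{n^2}\,\mathbb E\big[|\Omega|-\dim\mathcal P_\Omega T\big]=\mathbb E\operatorname{dist}(\mathcal P_\Omega H,\mathcal P_\Omega T)^2\le(\eta+o(1))\,n\alpha^2 .$$

Thus $\mathbb E\dim\mathcal P_\Omega T\ge(1-\varepsilon'-O(\eta))N$. Since $\eta$ and $\varepsilon'$ can be arbitrarily small, a sample $\Omega'$ of rate $N/n^2$ satisfies $\dim(T\cap\ker\mathcal P_{\Omega'})=o(N)$ w.h.p.

**Step 2: the remaining kernel is sparse.** Fix a small constant $\delta>0$. For each row $i$, let $\mathcal K_i$ consist of the matrices in $T$ that vanish on all observed entries outside row $i$.

We can couple the samples so that $\Omega$ w.h.p. contains $\Omega'$ and $\lfloor\varepsilon N/2\rfloor$ further independent uniform entries. With only $\Omega'$ observed, $\dim\mathcal K_i\le o(N)+n=o(N)$.

Add the further entries one at a time. While $\mathcal K_i$ contains a matrix with more than $\delta^2n^2$ nonzero entries, each new entry lowers its dimension with probability at least $\delta^2-1/n$. By the Chernoff bound, this situation persists to the end with probability at most $e^{-cN}$. So w.h.p., for all $i$, every matrix in $\mathcal K_i$ has at most $\delta^2n^2$ nonzero entries.

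**Step 3: $\mathcal K_i=\{e_iz^TV^T:z\in\mathbb R^r\}$.** For a fixed unit vector $x$, concentration on the sphere gives $\mathbb P(\|U^Tx\|>1/2+s)\le2e^{-cs^2n}$. The unit vectors with at most $\delta n$ nonzero entries have a $0.01$-net of size $e^{O(\delta\log(1/\delta))n}$. For small $\delta$, w.h.p. all of them therefore satisfy $\|U^Tx\|^2\le0.3$, and likewise $\|V^Tx\|^2\le0.3$.

Let $W=UZ_1^T+Z_2V^T\in\mathcal K_i$. Delete the rows and columns of $W$ having more than $\delta n$ nonzero entries. There are at most $\delta n$ of each. Call the remaining block $W'=W_{I\times J}$. The sparse-vector bound gives $U_I^TU_I\succeq0.7I_r$ and $V_J^TV_J\succeq0.7I_r$.

Let $\Pi$ and $\Pi'$ project onto the column spaces of $U_I$ and $V_J$. The form of $W$ gives $W'=\Pi W'+W'\Pi'-\Pi W'\Pi'$. Since the rows and columns of $W'$ are sparse,

$$\|W'\|_F^2\le\|\Pi W'\|_F^2+\|W'\Pi'\|_F^2\le\tfrac67\|W'\|_F^2 .$$

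Hence $W'=0$. It follows that $(Z_2)_I=U_IB$ and $(Z_1)_J=-V_JB^T$ for some $r\times r$ matrix $B$. Replace $(Z_1,Z_2)$ by $(Z_1+VB^T,\ Z_2-UB)$, which leaves $W$ unchanged. The sets $S$ and $S'$ of nonzero rows of $Z_2$ and $Z_1$ now have size at most $\delta n$.

A row in $S\setminus\{i\}$ has at most $r-1$ observations outside $S'$, since a nonzero vector cannot be orthogonal to $r$ rows of $V$. Likewise, a column in $S'$ has at most $r-1$ observations outside $S\cup\{i\}$. So $(S\setminus\{i\})\cup S'$, if nonempty, induces a subgraph of $\Omega$ with minimum degree at least $r/2$.

Since $\rho\le3r/n$, the probability that any such subgraph exists is at most

$$\sum_{1\le s\le2\delta n}(2n)^s\Big(\frac{e\rho s}{r}\Big)^{sr/4}\le\sum_{s\ge1}\Big(2n\,(6e\delta)^{r/4}\Big)^s=o(1).$$

Hence $S'=\varnothing$ and $S\subseteq\{i\}$, which proves the claim. Row $i$ has at least $r$ observations, so $\mathcal P_\Omega$ is also injective on $T$.

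For fixed $\Omega$, both conclusions are maximal-rank conditions on matrices that depend polynomially on bases of the two singular subspaces. So, w.h.p. over $\Omega$, they hold for almost every $M$.

**Step 4: uniqueness.** The Zariski closure of $\{\mathcal P_\Omega X:\operatorname{rank}X\le r\}$ is an irreducible variety of dimension $N$. For almost every $M$, the point $\mathcal P_\Omega M$ is smooth on this variety, with tangent space $\mathcal P_\Omega T$.

Let $X$ be a completion of rank at most $r$, and let $w$ lie in its row space. The line $X+\lambda e_iw^T$ consists of matrices of rank at most $r$. Hence $\mathcal P_\Omega(e_iw^T)=\mathcal P_\Omega W$ for some $W\in T$, and this $W$ lies in $\mathcal K_i$. By Step 3 there is a vector $z_i$ with

$$w_j=(Vz_i)_j\qquad\text{for all }j\in\Omega_i .$$

Choose $u$ in the column space of $U$ with no zero entries. The matrix with entries $u_i\big(w_j-(Vz_i)_j\big)$ lies in $T$ and vanishes on $\Omega$, so it is zero. Thus $w$ lies in the column space of $V$. It follows that $X-M\in T$, and injectivity gives $X=M$. ∎

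## D Proof of Corollary 3

Part 1 is Theorem 2.

For part 2, fix $n$ and $\Omega$, and let $M+W$ be a completion with $W\neq0$ small. Since $T\cap\ker\mathcal P_\Omega=\{0\}$, the distance from $M+W$ to the rank-$r$ matrices is at least $c\|W\|_F$. The singular values beyond the $r$th therefore add at least $c^p\|W\|_F^p$ to the objective. The first $r$ lower it by $O(\|W\|_F)$. As $p<1$, the objective strictly increases.

For part 3, orthogonal invariance lets us condition on the singular values of $M$ and keep $U,V$ uniformly random. Each Gaussian factor has condition number at most $3+o(1)$ w.h.p. After rescaling, we may thus take $\kappa=10$, and then $n\bar r\ge N/200$. Theorem 1 holds for every sequence of spectra in $[1,10]$, hence uniformly over them. With $t=(p/10)^{1/p}$ it gives the error bound. Part 1 then forces every global minimizer to have rank greater than $r$. ∎
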